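# Exactly Diagonalizing a Generic Heisenberg Hamiltonian Takes Exponentially Many Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid Hamiltonian learning relies on a parameterized circuit that maps basis states to the eigenvectors of every Hamiltonian in a family. The family has only polynomially many coefficients, so parameter counting allows this circuit to be small. We prove, without complexity assumptions, that an exact circuit must be exponentially large. This holds for every $n$-qubit Pauli family containing a connected transverse-field Ising model and one of two specified local perturbations, such as the Heisenberg model with site-dependent couplings and fields. For almost all coefficients, preparing any $K$ eigenvectors exactly takes at least $(1-4/n)K$ rotation gates, even when ancillas, postselection and arbitrary fixed gates are free. Conversely, $(6+o(1))2^n$ rotations, with ancillas and unrestricted fixed unitaries, prepare all $2^n$ eigenvectors on an open set of coefficients. We also prove a $2^{\Omega(n)}$ lower bound for the integrable uniform XYZ ring of odd length with generic couplings. The lower bounds use the Galois group of the spectrum, and they do not cover approximate diagonalization.

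## I. Introduction

Diagonalizing a Hamiltonian with a quantum circuit is a basic step in many near-term algorithms. It is used to find excited states [1], to simulate long evolutions at fixed depth [2], and to learn a Hamiltonian from thermal data [3]. These methods optimize over a parameterized quantum circuit (PQC), which must be large enough to contain the answer.

In Hamiltonian learning, one circuit has to serve a whole family
$$H(\nu)=\sum_{\ell=1}^m \nu_\ell E_\ell,\qquad \nu\in[-1,1]^m, \tag{1}$$
where the $E_\ell$ are distinct $n$-qubit Pauli operators and $m=\mathrm{poly}(n)$. Wang, Li and Wang [3] solve the maximum-entropy program of Ref. [4] by gradient descent in $\nu$. At each step they train a PQC to prepare the eigenvectors of $H(\nu)$, and they assume that it is expressive enough to do so for all $\nu$. Their simulations use depths 10, 20 and 40 for 3, 4 and 5 qubits, and smaller depths when only a few eigenvectors are wanted. This raises two questions. Must the size keep doubling, and what does each eigenvector cost?

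The goal of this paper is to answer both questions for exact circuits. Verstraete, Cirac and Latorre [5] diagonalized the free-fermion XY chain exactly with $O(n^2)$ gates, and proposed finding such circuits for Bethe-ansatz models. Exact circuits for individual Bethe states were later given in Ref. [6]. In the other direction, the obstruction to fast-forwarding in Ref. [7] rests on a complexity assumption. Unconditional bounds on exact circuit size have come from dimension counting [8] and transcendence degree [9]. Both stop at $O(m)$ here, because the eigenprojectors are algebraic functions of $m$ numbers. Generic local Hamiltonians are known to generate states of exponential complexity at long times [10], but that complexity could reside entirely in the eigenvalue phases. To our knowledge, no unconditional superpolynomial bound on a diagonalizing circuit was known for a local Hamiltonian.

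Our approach is to count Galois conjugates. The condition that a circuit prepares eigenvectors is a polynomial system in its parameters. If it has one solution, then it has a complex solution for every reordering of the energy levels by the Galois group. Bézout's inequality limits the number of reorderings that a small circuit can accommodate. We show that for the interacting models below this number is doubly exponential in $n$.

Counting conjugates against a degree bound goes back to Strassen [11] and to Heintz and Sieveking [12] in arithmetic complexity. Permuting levels by continuation in the couplings goes back to Bender and Wu [13], and generating a monodromy group by local transpositions is standard [14]. Bellwood and Munro [15] computed Galois groups for the ground states of short Heisenberg chains.

Our contributions are as follows.

1. For the families of Definition 3, which include the Heisenberg family tested in Ref. [3], preparing $K$ eigenvectors exactly takes at least $(1-4/n)K$ rotations for almost every $\nu$.
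2. With ancillas and unrestricted fixed gates, $O(2^n)$ rotations diagonalize these families on an open set of $\nu$. In this model the optimal number is therefore $\Theta(2^n)$.
3. With an ancilla-free circuit below the lower bound for $K=2^n$, there is a positive-measure set of targets that are not fixed points of hybrid learning, even with exact data and exact free-energy minimization.
4. The uniform XYZ ring of odd length with generic couplings needs $2^{\Omega(n)}$ gates. For this model, the exact polynomial-size circuit sought in Ref. [5] does not exist.

We do not quantify the error that a smaller circuit must make. Remark 3 explains why the method cannot do so usefully.

**Organization.** Sec. II defines the circuit model. Sec. III states the general bounds and their consequence for learning. Sec. IV treats specific many-body models, and Sec. V concludes. Complete proofs are in the Supplementary Material.

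## II. Problem Statement

Write $N=2^n$. We count only the trainable gates.

**Definition 1 (Ansatz).** An ansatz with $s$ rotations acts on $n$ system qubits and any number of ancillas as
$$U(\theta)=W_s\,e^{-i\theta_sP_s/2}\,W_{s-1}\cdots W_1\,e^{-i\theta_1P_1/2}\,W_0,\qquad\theta\in\mathbb R^s .$$
The $P_k$ are Pauli strings and the $W_k$ are arbitrary fixed matrices. The ansatz is *unitary* if every $W_k$ is. Non-unitary $W_k$ allow postselection.

**Definition 2 (Exact preparation).** The ansatz *prepares $K$ eigenvectors* of $H$ if there are angles $\theta$, computational basis states $b_1,\dots,b_K$ and orthonormal eigenvectors $\psi_1,\dots,\psi_K$ of $H$ such that
$$U(\theta)|b_j\rangle|0\rangle=|\psi_j\rangle|g_j\rangle,\qquad g_j\ne0,\quad j=1,\dots,K .$$
It *diagonalizes* $H$ if $K=N$.

The angles, the eigenvectors and their order may depend on $H$ in any way.

Let $F_0$ be the field generated over $\mathbb Q(i)$ by the entries of the $W_k$. We call $\nu$ *generic* if its coordinates are algebraically independent over $F_0$. Since $F_0$ is countable, almost every $\nu$ is generic.

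Every two-qubit gate is, up to a phase, a product of 15 Pauli rotations [16]. A circuit of $g$ arbitrary two-qubit gates is thus an ansatz with $s\le15g$ and $F_0=\mathbb Q(i)$. For coefficients algebraically independent over $\mathbb Q$, our lower bounds therefore apply to all such circuits, including those designed for that single Hamiltonian.

**Definition 3 (Admissible family).** The family (1) is *admissible* if there is a spanning tree on the qubits, containing the edge $\{1,2\}$, such that the terms include

- $Z_v$ for every qubit $v$, and $X_uX_v$ for every edge $\{u,v\}$ of the tree;
- either (A) both $X_1$ and $X_2$, or (B) $Z_1Z_2$.

Any further terms are allowed. Examples on any connected graph are the Ising model with transverse and longitudinal fields, the Heisenberg model with $Z$ fields, and the general two-local Hamiltonian. In each case every term has its own coefficient.

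## III. Main results

Sec. III A relates circuit size to a field degree. Secs. III B and III C give the lower and upper bounds, and Sec. III D applies the lower bound to learning.

### A. Circuit size and field degree

**Proposition 1 (Degree bound).** *Let $F\subset\mathbb C$ be a countable field containing $F_0$ and the entries of $H$. If an ansatz with $s\ge1$ rotations prepares eigenvectors of $H$ with eigenvalues $\lambda_1,\dots,\lambda_K$, then*
$$[F(\lambda_1,\dots,\lambda_K):F]\le(2s)^s .$$

*Sketch of Proof.* The eigenvector conditions have degree at most $2s$ in the variables $e^{i\theta_k}$, so their complex solution set has at most $(2s)^s$ components. Each conjugate of $(\lambda_1,\dots,\lambda_K)$ needs a component of its own. ∎

### B. Lower bound

**Theorem 2.** *Let the family be admissible and let $\nu$ be generic. If an ansatz with $s\ge1$ rotations prepares $K$ eigenvectors of $H(\nu)$, then*
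$$s\log_2(2s)\ge(n-3)K\qquad\text{and}\qquad s\ge\Big(1-\frac4n\Big)K .$$
*In particular, exact diagonalization takes at least $(1-4/n)2^n$ rotations.*

*Sketch of Proof.* Attach the qubits one at a time along the tree. Tune the field on the new qubit until exactly two levels cross, and then switch on its coupling. A loop in the complex coupling exchanges those two levels. These exchanges generate at least $\mathfrak S_{N/2}\times\mathfrak S_{N/2}$, so any $K$ levels have at least $(N/2e)^K$ conjugates. ∎

**Remark 1.** Transcendental coefficients are not essential. By Hilbert's irreducibility theorem [17], the Galois group keeps its generic value on a dense set of rational $\nu$. The bound for circuits of two-qubit gates holds there too, although we have no useful bound on the bit length of such points.

### C. Upper bound

A general unitary has about $4^n$ parameters. The eigenbasis of (1) needs only about the square root of this number.

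**Theorem 3.** *Consider any family (1) and a point $\nu_0$ at which the spectrum is simple. There is a unitary ansatz with $6\cdot2^n+3(mn+1)$ rotations that diagonalizes $H(\nu)$ for all $\nu$ near $\nu_0$ and returns its ancillas to $|0\rangle$. For any $K$ chosen levels, $3(n+1)(m+K)$ rotations suffice.*

*Sketch of Proof.* The operator $\prod_{l\ne j}(H(\nu)-\lambda_l)$ is a multiple of the $j$-th eigenprojector. It is multilinear in the eigenvalues and in repeated squares of the coefficients. One rotation loads each variable, and exact amplitude amplification removes the postselection. ∎

**Remark 2.** The fixed gates in Theorem 3 are not claimed to be efficient. The theorem shows that the number of *trainable* gates needed to diagonalize an admissible family on a set of positive measure is $\Theta(2^n)$.

### D. Hamiltonian learning

Let $\rho_\beta(\nu)=e^{-\beta H(\nu)}/Z_\beta(\nu)$. The learner receives $e_\ell=\operatorname{Tr}\rho_\beta(\mu)E_\ell$ and seeks $\mu$. The algorithm of Ref. [3] descends along the estimated gradient $\beta(e_\ell-\operatorname{Tr}\rho^*E_\ell)$, where
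$$\rho^*=U(\theta)\,\mathrm{diag}(p)\,U(\theta)^\dagger$$
is a trial state trained for the current $\nu$. The target $\mu$ is a *fixed point* if this estimate vanishes at $\nu=\mu$.

**Proposition 4 (Bias).** *Consider an admissible family and a unitary ansatz without ancillas that has fewer than $(1-4/n)2^n$ rotations.*

*(a) Fix a generic $\mu$ and any angles $\theta$, and let $p$ minimize the free energy. Then $\mu$ is a fixed point for at most finitely many $\beta>0$.*

*(b) Fix $\beta>0$, and let $(\theta,p)$ globally minimize the free energy for each $\nu$. Then $\mu$ fails to be a fixed point on a subset of $[-1,1]^m$ of positive measure.*

Part (a) covers the eigensolver of Ref. [3], whose loss does not involve $\beta$. Part (b) shows that training directly on the free energy does not remove the bias. The bias may be very small.

## IV. Results for many-body models

### A. Site-dependent couplings

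Ref. [3] tests three families on a ring: transverse-field Ising, XY, and Heisenberg with $Z$ fields. In each parity sector, the first two are quadratic in $2n$ Majorana operators [18] and are diagonalized by $n(2n-1)$ Givens rotations in fixed planes. Letting the angles depend on the parity doubles this count, so $O(n^2)$ rotations suffice.

The third family is admissible. The circuit of Ref. [3] has $3n(D+1)$ rotations at depth $D$. By Theorem 2, it can diagonalize this family exactly only if $D=\Omega(2^n/n)$.

### B. The uniform XYZ ring

Neither site dependence nor non-integrability is needed for an exponential bound. Consider Baxter's integrable chain [19] with periodic boundary conditions,
$$H_{XYZ}=\sum_{j=1}^n\big(J_xX_jX_{j+1}+J_yY_jY_{j+1}+J_zZ_jZ_{j+1}\big).$$

**Theorem 5.** *There is a constant $c>0$ such that the following holds for all sufficiently large odd $n$. If $J_y/J_x$ and $J_z/J_x$ are algebraically independent over $F_0$, then an ansatz that diagonalizes $H_{XYZ}$ has at least $2^{cn}$ rotations. In particular, for $(J_x,J_y,J_z)=(1,e,e^{\sqrt2})$, every exact diagonalizing circuit of two-qubit gates has size $2^{\Omega(n)}$.*

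*Sketch of Proof.* At $J_z=0$ the chain is free, and one mode has a square-root branch point at a complex anisotropy. All configurations of the other modes share this point. A small $J_z$ moves it by an amount that depends on the configuration. This produces exponentially many distinct branch curves, and hence exponentially many independent square roots. ∎

**Remark 3.** A large field degree does not imply hardness of approximation. The Hamiltonian $X_1+Z_1\sum_{j\ge2}J_jZ_j$ has levels $\pm\sqrt{1+(\sum_j\pm J_j)^2}$. For generic $J$ these contain $2^{n-2}$ independent square roots, so exact diagonalization needs $\Omega(2^n/n)$ gates. Yet computing one rotation angle reversibly diagonalizes it to error $\epsilon$ with $\mathrm{poly}(n,\log(1/\epsilon))$ gates.

## V. Conclusion

We have shown that exact diagonalization of an admissible family, on a set of coefficients of positive measure, takes $\Theta(2^n)$ trainable gates. Each exact eigenvector costs at least about one gate. An exponential bound persists for an integrable, translation-invariant chain. For admissible families, a polynomial-size version of the learning algorithm of Ref. [3] is therefore necessarily approximate.

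Several questions remain. Our proof does not reach the XXZ or isotropic Heisenberg chains. The total number of two-qubit gates needed for an admissible family lies between $\Omega(2^n)$ and the general bound $O(4^n)$. Finally, Theorem 3 shows that a superpolynomial bound for the ground state alone would have to count the fixed gates as well.

# Supplementary Material

## Appendix A: Proof for Proposition 1

We use Bézout's inequality in the following form [20]. The common zero set in $\mathbb C^s$ of any number of polynomials of degree at most $d$ has at most $d^s$ irreducible components.

With $z_k=e^{i\theta_k}$,
$$e^{-i\theta_kP_k/2}=e^{-i\theta_k/2}\Big(\frac{I+P_k}2+z_k\frac{I-P_k}2\Big).$$
Up to a phase, $U(\theta)|b_j\rangle|0\rangle$ is therefore a vector $v_j(z)$ whose entries lie in $F[z]$ and have degree at most $s$.

Put $\tilde H=H\otimes I$. Let $\mathcal X\subset\mathbb C^s$ be the common zero set of the $2\times2$ minors of the two-column matrices $(v_j(z),\tilde Hv_j(z))$, for $j\le K$. It has at most $(2s)^s$ irreducible components. The same bound holds for its Zariski-open subset $\mathcal X^\circ$ on which every $v_j$ is nonzero.

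For $a\in(\operatorname{spec}H)^K$, let
$$\mathcal X_a=\{z\in\mathcal X^\circ:\tilde Hv_j(z)=a_jv_j(z)\text{ for all }j\}.$$
These finitely many sets are closed in $\mathcal X^\circ$, are disjoint, and cover it. Each irreducible component lies in one of them, so at most $(2s)^s$ are nonempty.

By hypothesis, $\mathcal X_\lambda$ contains a point $z^*$, where $\lambda=(\lambda_1,\dots,\lambda_K)$. There are $[F(\lambda):F]$ embeddings of $F(\lambda)$ into $\mathbb C$ over $F$, and they give distinct images of $\lambda$. Each extends to an embedding $\tau$ of $F(\lambda,z^*)$, because $\mathbb C$ is algebraically closed and has infinite transcendence degree over $F$. Applying $\tau$ to $\tilde Hv_j(z^*)=\lambda_jv_j(z^*)$ and to $v_j(z^*)\ne0$ gives $\tau(z^*)\in\mathcal X_{\tau(\lambda)}$. Hence at least $[F(\lambda):F]$ of the sets are nonempty. ∎

## Appendix B: Proof for Theorem 2

Let $H(x)$ be a matrix over $\mathbb Q(i)[x_1,\dots,x_m]$. Write $\Gamma$ for the Galois group of its characteristic polynomial over $\mathbb C(x)$.

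**Lemma S1.** *Let $\nu$ be generic. The eigenvalues of $H(\nu)$ can be matched with those of $H(x)$ so that the degree of any tuple over $F_0(\nu)$ is at least the size of its $\Gamma$-orbit.*

**Proof.** The isomorphism $F_0(x)\to F_0(\nu)$ extends to the splitting fields, which gives the matching. Every element of $\Gamma$ restricts to an automorphism of the splitting field over $F_0(x)$. So the $\Gamma$-orbit of a tuple consists of conjugates over $F_0(x)$. ∎

For a complex linear space $\mathcal V$ of matrices, let $\mathcal V^\circ$ be the set of its elements with simple spectrum. If nonempty, this set is the complement of a hypersurface, so it is connected. Continuing the eigenvalues along loops in $\mathcal V^\circ$ permutes them, and these permutations form the *monodromy group*. Continuation respects sums and products and fixes rational functions. For $\mathcal V=\operatorname{span}\{E_\ell\}$, the monodromy group is therefore contained in $\Gamma$.

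**Lemma S2.** *Let $A\in\mathcal V^\circ$ and $B,C\in\mathcal V$, with $A$ and $B$ diagonal in a common basis. Suppose that the only coincidence among the diagonal entries of $A+B$ is between positions $j$ and $k$, and that $C_{jk}C_{kj}\ne0$. Then the monodromy group at $A$ contains the transposition $(j\,k)$.*

**Proof.** Since $A_{jj}\ne A_{kk}$, we have $b:=B_{jj}-B_{kk}\ne0$. Consider $A+B+\delta(B+yC)$ for bounded complex $y$ and small $\delta>0$. It has $N-2$ simple eigenvalues near the unrepeated entries of $A+B$, and two eigenvalues $\lambda_\pm$ near the repeated entry. First-order degenerate perturbation theory [21] gives, uniformly in $y$,
$$(\lambda_+-\lambda_-)^2=\delta^2\big(d(y)+O(\delta)\big),\qquad d(y)=\big(b+y(C_{jj}-C_{kk})\big)^2+4y^2C_{jk}C_{kj}.$$

The polynomial $d$ is a product of two affine functions with constant term $b$ and different slopes, so it has a simple zero. Fix a loop based at $y=0$ along which $d$ is nonzero and winds once around $0$. For small $\delta$, the same is true of $(\lambda_+-\lambda_-)^2$. The corresponding loop of matrices lies in $\mathcal V^\circ$, exchanges $\lambda_\pm$, and fixes the other eigenvalues.

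Join $A$ to the base point $A+(1+\delta)B$ within the complex line $A+\mathbb CB$, avoiding its finitely many degenerate points. Along this path each eigenvalue keeps its diagonal position. ∎

Number the qubits so that every initial segment is connected in the tree. Let $\mathcal V_n$ be the complex span of those terms listed in Definition 3 that act on the first $n$ qubits. In case (A), all levels form one *sector*. In case (B) there are two sectors, given by the conserved parity $\prod_vZ_v$.

**Lemma S3.** *For $n\ge2$, the set $\mathcal V_n^\circ$ is nonempty, and its monodromy group contains every permutation that preserves each sector.*

**Proof.** *Base case.* The space $\mathcal V_2$ contains all traceless matrices that are diagonal in the $X$ basis (A) or the $Z$ basis (B). So any two diagonal entries can be made the only coinciding pair. In case (A), Lemma S2 with $C=Z_1+Z_2$ gives the transpositions along a 4-cycle, which generate $\mathfrak S_4$. In case (B), $C=X_1X_2$ gives the transposition in each sector.

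*Induction step.* Assume the claim for $n$, and let the new qubit $w$ be attached to $v$. Regard the eigenvalues $\lambda_a$ and eigenprojectors $\Pi_a$ as holomorphic functions near a Hermitian point of $\mathcal V_n^\circ$. Call a pair $a\ne b$ *allowed* if we are in case (A), or if $a$ and $b$ lie in different sectors. We need two facts.

(i) *The functions $\lambda_a-\lambda_b$, for $a\ne b$, are pairwise distinct.* A coincidence gives an identity $\sum_ac_a\lambda_a\equiv0$, where $c$ is nonzero, sums to zero, and has at most four nonzero entries. Apply a transposition $(a\,b)$ within a sector and subtract. This gives $(c_a-c_b)(\lambda_a-\lambda_b)\equiv0$, so $c$ is constant on each sector. That is possible only in case (B) with $n=2$. There the identity says that $\operatorname{Tr}(Z_1Z_2A)=0$ for all $A\in\mathcal V_2$, which is false.

(ii) *For every allowed pair, $m_{ab}:=\operatorname{Tr}(\Pi_aX_v\Pi_bX_v)$ is not identically zero.* We have $m_{ab}=m_{ba}$, and the monodromy group is transitive on unordered allowed pairs. So if one of these functions vanishes identically, all do. At Hermitian points, $m_{ab}=|\langle a|X_v|b\rangle|^2$. In case (B), the entries of $X_v$ within a sector vanish by parity. In both cases $X_v$ would then commute with all nearby Hermitian elements of $\mathcal V_n$. It would thus commute with $Z_v$, which is false.

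Choose $A_0\in\mathcal V_n^\circ$ at which the differences in (i) are distinct and the numbers in (ii) are nonzero. For small $h_0\ne0$, the matrix $A=A_0\otimes I+h_0Z_w$ has simple spectrum $\lambda_a\pm h_0$. Label its levels by $(a,\pm)$.

For an allowed pair $(a,b)$, set
$$h_1=\tfrac12(\lambda_b-\lambda_a),\qquad B=(h_1-h_0)Z_w,\qquad C=X_vX_w .$$
By (i), the only coincidence in $A+B$ is between $(a,+)$ and $(b,-)$. The product of the two corresponding off-diagonal entries of $C$ is $m_{ab}\ne0$. Lemma S2 gives the transposition of $(a,+)$ and $(b,-)$.

In case (A), these transpositions are the edges of a complete bipartite graph minus a perfect matching. This graph is connected because $2^n\ge3$. In case (B), they form a complete bipartite graph on each new sector. Transpositions along a connected graph generate the symmetric group on its vertices, which completes the induction. ∎

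**Proof of Theorem 2.** Loops in $\mathcal V_n^\circ$ are also loops in the full family. So the characteristic polynomial has $N$ distinct roots, and $\Gamma\supseteq\mathfrak S_M\times\mathfrak S_M$ with $M=N/2$.

For $k\le M$,
$$M(M-1)\cdots(M-k+1)\ge(M!)^{k/M}\ge(M/e)^k .$$
Hence every tuple of $K$ distinct roots has an orbit of size at least $(M/e)^K\ge2^{(n-3)K}$. Lemma S1 and Proposition 1, with $F=F_0(\nu)$, give $s\log_2(2s)\ge(n-3)K$.

If $s\le N$, then $\log_2(2s)\le n+1$, so $s\ge K(n-3)/(n+1)\ge(1-4/n)K$. If $s>N$, then $s>K$. ∎

## Appendix C: Proof for Theorem 3

**Lemma S4.** *Let $V(x)=\sum_{a\in\{0,1\}^p}x^aV_a$ be a multilinear polynomial in $x\in\mathbb R^p$ with values in $N\times K$ matrices, and suppose $\|V_0\|\le1$. There is a unitary ansatz with $3(p+1)$ rotations that implements $V(x)$ exactly, with clean ancillas, whenever $x$ is sufficiently small and $V(x)$ is an isometry.*

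**Proof.** Pad $V$ with zero columns to make it square. Choose $\delta>0$ with $\sum_{a\ne0}\delta^{|a|}\|V_a\|\le\frac12$. Then
$$T=\tfrac23\sum_a\delta^{|a|}\,V_a\otimes|0^p\rangle\langle a|$$
is a contraction. It is therefore the $\langle0|\cdot|0\rangle$ block of a fixed unitary $W$ with one more ancilla.

Define a circuit $G$ with $p+1$ rotations as follows. For $l=1,\dots,p$, rotate the $l$-th ancilla to $\cos\alpha_l|0\rangle+\sin\alpha_l|1\rangle$, where $\alpha_l=\arctan(x_l/\delta)$. Rotate a further ancilla in the same way by an angle $\alpha_0$. Then apply $W$.

The block of $G$ with all ancillas in $|0\rangle$ is $\frac23\prod_{l=0}^p\cos\alpha_l\cdot V(x)$. For small $x$, we can choose $\alpha_0$ so that the prefactor is $\frac12$.

We finish by oblivious amplitude amplification [22]. Let $Q$ project onto the all-zero state of the ancillas. Let $P\le Q$ also restrict the system to its first $K$ basis states. Since $V(x)$ is an isometry, $PG^\dagger QGP=P/4$. Expanding the product gives
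$$-G(I-2P)G^\dagger(I-2Q)G\,P=2QGP=V(x)\otimes|0\rangle\langle0| .$$
This circuit uses $G$ or $G^\dagger$ three times, and the reflections are fixed gates. ∎

**Proof of Theorem 3.** Let $a_j$ and $\phi_j$ be the eigenvalues and unit eigenvectors of $H(\nu_0)$. For real $\nu$ near $\nu_0$, let $\lambda_j$ be the eigenvalue of $H(\nu)$ near $a_j$. Put $u=\nu-\nu_0$, $y_j=\lambda_j-a_j$, and
$$v_j=\prod_{l\ne j}\frac{H(\nu)-\lambda_l}{a_j-a_l}\,\phi_j .$$
This vector lies in the $\lambda_j$-eigenspace and equals $\phi_j$ at $\nu_0$.

It is a polynomial with fixed coefficients, multilinear in $y_1,\dots,y_N$ and of degree less than $2^n$ in each $u_\ell$. Writing the exponents in binary makes it multilinear in the $y_l$ and the $mn$ variables $u_\ell^{2^k}$, where $0\le k<n$.

Set $w_j=\|v_j\|^{-1}-1$. The matrix with columns $(1+w_j)v_j$ is unitary. It is multilinear in $p=mn+2N$ real variables, all of which tend to $0$ as $\nu\to\nu_0$, and its constant term is unitary. Lemma S4 gives the first claim.

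For $K$ levels, use $\prod_{l\ne j}(\lambda_l-H)=\operatorname{adj}(H-\lambda_j)$. This expresses $v_j$ as a polynomial in $u$ and $y_j$ alone, of degree less than $2^n$. Expanding the powers of $y_j$ in binary as well gives $p=n(m+K)+K$. Thus $3(p+1)\le3(n+1)(m+K)$. ∎

## Appendix D: Proof for Proposition 4

(a) Let $\hat\lambda_j$ be the diagonal entries of $U(\theta)^\dagger H(\mu)U(\theta)$. Put $\hat Z(\beta)=\sum_je^{-\beta\hat\lambda_j}$ and $Z(\beta)=Z_\beta(\mu)$. The optimal distribution is $p_j=e^{-\beta\hat\lambda_j}/\hat Z$.

At a fixed point, $\rho^*$ and $\rho_\beta(\mu)$ have the same energy, so $\hat Z'Z-Z'\hat Z=0$. The left side is a real exponential sum in $\beta$. If it has infinitely many real zeros, it vanishes identically. In that case $\hat Z\equiv Z$, since both equal $N$ at $\beta=0$. Comparing second derivatives at $0$ gives $\sum_j\hat\lambda_j^2=\operatorname{Tr}H(\mu)^2$. So $U^\dagger H(\mu)U$ is diagonal, contradicting Theorem 2.

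(b) Let
$$\Phi(\nu)=\max_{\theta,p}\big[S(\rho^*)-\beta\operatorname{Tr}H(\nu)\rho^*\big],$$
where $S$ is the von Neumann entropy. This function is convex and Lipschitz, so it is differentiable almost everywhere. Where it is differentiable, every maximizer satisfies $\partial_\ell\Phi=-\beta\operatorname{Tr}\rho^*E_\ell$.

Suppose that almost every $\mu$ is a fixed point. Then the Lipschitz function $\log Z_\beta-\Phi$ has zero gradient almost everywhere in the cube, so it is constant there. It vanishes at $\nu=0$, and hence throughout the cube. The Gibbs state is the unique minimizer of the free energy, so $\rho^*=\rho_\beta(\nu)$ for every $\nu$. The ansatz then diagonalizes every $H(\nu)$, contradicting Theorem 2. ∎

## Appendix E: Proof for Theorem 5

Rescale so that $J_x=(1+\gamma)/2$, $J_y=(1-\gamma)/2$ and $J_z=t$. This does not change the eigenvectors, and the resulting $\gamma,t$ are algebraically independent over $F_0$. We first treat $\gamma$ and $t$ as complex variables.

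Let $n=2r+1$, $q=2\pi/n$ and $\mathcal K=\{q,2q,\dots,rq\}$. In the sector $\prod_jZ_j=-1$, the Jordan–Wigner fermions are periodic, and [18]
$$H(\gamma,0)=(2n_0-1)+2\sum_{k\in\mathcal K}\big(\cos k\;\tau_k^z+\gamma\sin k\;\tau_k^x\big),\qquad \sum_jZ_j=-(2n_0-1)-2\sum_{k\in\mathcal K}\tau_k^z .$$
Here $n_k$ is the occupation of mode $k$, and $\tau^z_k=n_k+n_{-k}-1$. The operators $\tau_k^{x,y,z}$ act as Pauli matrices on the two even states of the pair $(k,-k)$, and as zero on its two odd states. The pair contributes energy $\pm2\epsilon_k$ when even and $0$ when odd, where
$$\epsilon_k^2=\cos^2k+\gamma^2\sin^2k .$$

Given nonzero choices $\eta_k=\pm\epsilon_k$, let $\Pi_\eta$ be the rank-one eigenprojector with $n_0=1$ and energy $2\eta_k$ in each pair.

**Lemma S5.** *We have $\operatorname{Tr}\big(\Pi_\eta\sum_jZ_jZ_{j+1}\big)=(M_1^2-M_2^2+M_3^2)/n$, where*
$$M_1=1+2\sum_{k\in\mathcal K}\frac{\cos k}{\eta_k},\qquad M_2=1+2\sum_{k\in\mathcal K}\frac{\cos^2k}{\eta_k},\qquad M_3=2\gamma\sum_{k\in\mathcal K}\frac{\sin^2k}{\eta_k}.$$

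**Proof.** By analytic continuation it suffices to take $\gamma$ real. Then $\Pi_\eta$ is a translation-invariant fermionic Gaussian state, with
$$\langle\tau_k^z\rangle=\frac{\cos k}{\eta_k},\qquad\langle\tau_k^x\rangle=\frac{\gamma\sin k}{\eta_k},\qquad\langle\tau_k^y\rangle=0 .$$
Since $\sum_jX_jX_{j+1}=H(1,0)$ and $\sum_jY_jY_{j+1}=H(-1,0)$, it follows that
$$n\langle Z_j\rangle=-M_1,\qquad n\langle X_jX_{j+1}\rangle=M_2+M_3,\qquad n\langle Y_jY_{j+1}\rangle=M_2-M_3 .$$

Put $A_j=c_j^\dagger+c_j$ and $B_j=c_j^\dagger-c_j$, where $c_j$ annihilates the fermion at site $j$. Then $Z_j=A_jB_j$, $X_jX_{j+1}=B_jA_{j+1}$ and $Y_jY_{j+1}=-A_jB_{j+1}$. Moreover $\langle A_jA_{j+1}\rangle=0$, because $\sum_jA_jA_{j+1}$ is a linear combination of the $\tau_k^y$ and the $n_k-n_{-k}$. Wick's theorem now gives
$$\langle Z_jZ_{j+1}\rangle=\langle Z_j\rangle^2-\langle X_jX_{j+1}\rangle\langle Y_jY_{j+1}\rangle ,$$
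which is the claim. ∎

We work near $\gamma_0=i\cot q$, where $\epsilon_q=0$. Let $\mathcal K'=\{0,2q,3q,\dots,rq\}$ and $\mathbb L=\mathbb Q(\cos q)$, a totally real field. For $k\in\mathcal K'$, the value at $\gamma_0$ is
$$\epsilon_k^2=\frac{\cos2k-\cos2q}{2\sin^2q}\in\mathbb L .$$
It is nonzero because $n$ is odd.

Put $k,l\in\mathcal K'$ in the same *class* if $\epsilon_k/\epsilon_l\in\mathbb L$ at $\gamma_0$. Choose the square roots so that $\epsilon_0=1$ and all ratios within a class are positive. Roots from different classes are linearly independent over $\mathbb L$, since the Galois group of the field they generate acts on them by different characters.

**Lemma S6.** *The number $\kappa$ of classes is $\Omega(n)$.*

**Proof.** Suppose that $aq$ and $bq$ are in the same class. Let $\zeta=e^{2iq}$, a primitive $n$-th root of unity, and put
$$x=\zeta^a+\zeta^{-a},\qquad y=\zeta^b+\zeta^{-b},\qquad z=\zeta+\zeta^{-1}.$$
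Then $(x-z)(y-z)$ is a square in $\mathbb L$. So every Galois conjugate of $f=(x-z)(y-z)(x-y)^4$ is nonnegative.

Expand formally,
$$f=\sum_{h\in\mathbb Z^3}f_h\,\zeta^{h_1a+h_2b+h_3},\qquad |h_1|,|h_2|,|h_3|\le5,\qquad\sum_h|f_h|\le4^6 .$$
The coefficient $f_0$ is the mean of $f$ when $x,y,z$ are independent copies of $2\cos\vartheta$ with $\vartheta$ uniform. Their odd moments vanish, and their second and fourth moments are 2 and 6. Thus
$$f_0=\mathbb E\big[(xy+2)(x-y)^4\big]=-96+72=-24 .$$

The average of the conjugates of a root of unity of order $d$ has modulus at most $1/\varphi(d)$, where $\varphi$ is Euler's function. Let $\mathcal B$ be the finite set of all roots of unity with $\varphi(d)\le200$. The conjugates of $f$ have nonnegative average, and $4^6/200<24$. Hence $\zeta^{h_1a+h_2b+h_3}\in\mathcal B$ for some $h\ne0$ in the expansion.

For large $n$ we must have $(h_1,h_2)\ne(0,0)$, because $\zeta^{h_3}$ has order at least $n/5$ when $h_3\ne0$. Each such $h$ and each element of $\mathcal B$ account for at most $5n$ pairs $(a,b)$. So only $O(n)$ pairs lie in a common class. Since $|\mathcal K'|=r$, the Cauchy–Schwarz inequality gives $\kappa\ge r^2/O(n)=\Omega(n)$. ∎

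Let $\Sigma$ be the set of sign vectors $\sigma\in\{\pm1\}^{\mathcal K'}$ that are constant on classes and have $\sigma_0=1$. Then $|\Sigma|=2^{\kappa-1}$. Below, $\sum'$ runs over $k\in\mathcal K\setminus\{q\}$.

**Lemma S7.** *For each $\sigma\in\Sigma$ there are two eigenvalues of $H(\gamma,t)$ whose squared difference $D_\sigma$ is holomorphic near $(\gamma_0,0)$ and satisfies*
$$D_\sigma=32\gamma_0\sin^2q\;(\gamma-\gamma_0)+\frac{64}{n}R_\sigma\,t+(\text{terms of order}\ge2).$$
*The numbers $R_\sigma$ are pairwise distinct.*

**Proof.** *Multiplicity.* At $(\gamma_0,0)$, consider the value $E_\sigma=1+2\sum'\sigma_k\epsilon_k$. Every eigenvalue in our sector has the form $\xi_0+2\sum'\xi_k\epsilon_k$, with $\xi_0=\pm1$ and $\xi_k\in\{0,\pm1\}$. If it equals $E_\sigma$, linear independence forces equality within each class. Within a class, the terms of $E_\sigma$ all point in the same direction and have maximal modulus. So $\xi=\sigma$.

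Thus $n_0=1$, and all pairs other than $(q,-q)$ are even. The total parity is odd, so the pair $(q,-q)$ is even too. It follows that $E_\sigma$ has algebraic multiplicity exactly two in the sector. The squared difference $D_\sigma$ of the two nearby eigenvalues is therefore holomorphic.

*Expansion.* For $\gamma\ne\gamma_0$ close to $\gamma_0$ and $t=0$, these two eigenvalues are simple in the sector. Their projectors are the $\Pi_\eta$ with $\eta_q=\pm\epsilon_q$ and $\eta_k=\sigma_k\epsilon_k$ otherwise. By first-order perturbation theory and Lemma S5, their difference at small $t$ is
$$4\epsilon_q+\frac{8R_\sigma(\gamma)}{n\,\epsilon_q}\,t+O(t^2),$$
where collecting the terms odd in $\eta_q$ gives
$$R_\sigma(\gamma)=\cos q-\cos^2q+2{\sum}'\,\frac{\cos q\cos k-\cos^2q\cos^2k+\gamma^2\sin^2q\sin^2k}{\sigma_k\epsilon_k}.$$
Therefore $D_\sigma(\gamma,0)=16\epsilon_q^2$ and $\partial_tD_\sigma(\gamma,0)=64R_\sigma(\gamma)/n$. Both identities extend to $\gamma_0$ by continuity, which gives the stated expansion with $R_\sigma=R_\sigma(\gamma_0)$.

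*Distinctness.* Since $\gamma_0^2\sin^2q=-\cos^2q$,
$$R_\sigma=\cos q\,\Big(1-\cos q+2{\sum}'\sigma_k\frac{\cos k-\cos q}{\epsilon_k}\Big).$$
Here $\cos q\ne0$, and every numerator $\cos k-\cos q$ is a negative element of $\mathbb L$. Each class not containing $0$ thus contributes its sign times a nonzero $\mathbb L$-multiple of one of its roots. By linear independence, $R_\sigma$ determines $\sigma$. ∎

**Proof of Theorem 5.** The ring of holomorphic germs at $(\gamma_0,0)$ is a unique factorization domain. Let $\mathcal M$ be its fraction field. By Lemma S7, the $D_\sigma$ vanish at $(\gamma_0,0)$ and have nonzero, pairwise non-proportional linear parts. They are therefore pairwise non-associate primes, and no nonempty product of distinct $D_\sigma$ is a square in $\mathcal M$. So their square roots generate an extension of $\mathcal M$ of degree $2^{|\Sigma|}$.

Each $\sqrt{D_\sigma}$ is a difference of eigenvalues. The splitting field of the characteristic polynomial thus has degree at least $2^{|\Sigma|}$ over $\mathcal M$. The splitting field over the smaller field $\mathbb C(\gamma,t)$ has degree at least as large, so $|\Gamma|\ge2^{|\Sigma|}$.

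A diagonalizing ansatz prepares eigenvectors for all the eigenvalues, and the $\Gamma$-orbit of that tuple has size $|\Gamma|$. Lemma S1 and Proposition 1 give
$$s\log_2(2s)\ge2^{\kappa-1}.$$
By Lemma S6, $s\ge2^{cn}$ for some $c>0$ and all large odd $n$.

Finally, $e$ and $e^{\sqrt2}$ are algebraically independent by the Lindemann–Weierstrass theorem. The last claim follows from $s\le15g$ for a circuit of $g$ two-qubit gates. ∎
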